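# A short proof of the corrected Tikhonov rate in functional linear regression with functional response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Benatia, Carrasco and Florens (2017), a rate for the mean square error of the Tikhonov estimator of a regression operator. The theorem is false as stated: it fails for Brownian regressors. We give a half-page proof of a corrected rate under the same assumptions, namely i.i.d. data, errors whose conditional covariance equals their covariance, a root-$n$ covariance estimate, and a source condition of order $\beta$. For nonzero noise, we then find a necessary and sufficient eigenvalue condition for the published rate to hold along all regularization sequences $\alpha\to0$ if $\beta<1$, and along all those with $\inf n\alpha^2>0$ if $\beta\ge1$. The last restriction cannot be dropped. For the error in the worst single direction, the published rate needs no added condition.

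*JEL classification:* C13

*Keywords:* Functional regression, Tikhonov regularization, Source condition, Effective dimension

## 1. Introduction

Economic data often come as curves, such as daily profiles of electricity load and temperature. When one curve is regressed on another, the coefficient is an operator $\Pi$ and its estimation is ill-posed. Benatia, Carrasco and Florens (2017), hereafter BCF, estimate $\Pi$ by Tikhonov regularization with parameter $\alpha$. Their main theorem (their Proposition 2) states that, under a source condition of order $\beta$, the conditional mean square error (MSE) is $O_p(r_n)$, where

$$
r_n=\frac1{n\alpha}+\alpha^{\beta\wedge2}\quad(\beta>1),\qquad
r_n=\frac{\alpha^\beta}{n\alpha^2}+\alpha^\beta\quad(\beta<1).\tag{1}
$$

**This statement is false, so it cannot be proved at full strength.** Take a Brownian regressor, $\beta=2$, and the recommended $\alpha=n^{-1/3}$. The MSE is then of order $n^{-1/2}$, whereas (1) gives $n^{-2/3}$. There are counterexamples for every $\beta>0$.

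We prove instead, under the assumptions of BCF and for every sequence $\alpha>0$, that

$$
MSE=O_p\Big(\frac{d}{n\alpha}+\alpha^{\beta\wedge2}+n^{-(\beta\wedge2)/2}\Big),
$$

where $d$ is an explicit effective dimension. We recover (1) under an eigenvalue condition, with the further restriction $\inf n\alpha^2>0$ when $\beta\geq 1$. We show that neither requirement can be removed.

It is well known that the spectrum of the regressor affects the rate. See Hall and Horowitz (2007) for a scalar response, Imaizumi and Kato (2018) for a functional response, and Caponnetto and De Vito (2007) for the effective dimension. Blanchard and Mücke (2018) obtain minimax rates under source conditions. Mollenhauer et al. (2022) treat operator regression under sub-exponential tails. These last two papers give high-probability bounds and rely on concentration inequalities. Babii and Florens (2018) and Babii (2020) obtain a variance of order $1/(n\alpha)$ for instrumental variable estimators with a scalar response. Closest in spirit is the elementary analysis of Mourtada and Rosasco (2022). It concerns prediction risk with bounded regressors, and uses exchangeability, the Sherman–Morrison formula and operator convexity.

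Two of our ingredients are borrowed. The conditional bias–variance decomposition goes back to Hoerl and Kennard (1970) and is also the starting point of Mourtada and Rosasco. Bias bounds for a perturbed operator, like our Lemma 6, are classical in deterministic regularization (Vainikko and Veretennikov, 1986), as is the interpolation inequality that proves it (Engl et al., 2000).

Our contribution is to control both the bias and the variance by one resolvent inequality, followed only by the inequalities of Hölder and Markov. The argument needs no regularized population operator, no concentration or leave-one-out step, and no separate treatment of $\beta<1$ and $\beta>1$. It also identifies when (1) is valid. We are not aware of an earlier correction of (1).

Section 2 sets out the model, Section 3 states the corrected rate, and Section 4 examines the published one. Section 5 gives three extensions and Section 6 concludes. All proofs are in the Appendix, and none uses a result of BCF.

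## 2. Model and estimator

### 2.1. The model

Let $\mathcal E$ and $\mathcal F$ be separable real Hilbert spaces. We observe $(y_i,z_i)$, $i=1,\dots,n$, from

$$
Y=\Pi Z+U,
$$

where $Z\in\mathcal F$ and $U\in\mathcal E$ are centered. The covariance operator of $Z$ is $V\varphi=E[\langle Z,\varphi\rangle Z]$, which we take to be nonzero. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\mathbf Z=(z_1,\dots,z_n)$.

### 2.2. The estimator

Define

$$
\hat V\varphi=\frac1n\sum_i\langle z_i,\varphi\rangle z_i,\qquad
\hat C_{YZ}\varphi=\frac1n\sum_i\langle z_i,\varphi\rangle y_i,
$$

and define other sample covariances in the same way. For a deterministic $\alpha=\alpha_n>0$, the estimator and its MSE are

$$
\hat\Pi_\alpha=\hat C_{YZ}(\alpha I+\hat V)^{-1},\qquad
MSE=E\big(\|\hat\Pi_\alpha-\Pi\|_{HS}^2\mid\mathbf Z\big).
$$

We work with $Q=\alpha(\alpha I+\hat V)^{-1}$, which satisfies $0\le Q\le I$ and $\hat VQ=\alpha(I-Q)$. Since $\hat C_{YZ}=\Pi\hat V+\hat C_{UZ}$,

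$$
\hat\Pi_\alpha-\Pi=\alpha^{-1}\hat C_{UZ}Q-\Pi Q.\tag{2}
$$

## 3. Corrected rate of the MSE

The four assumptions are those of BCF.

**Assumption 1.** The pairs $(u_i,z_i)$ are i.i.d. and $cov(U,Z)=0$. The error has a trace-class covariance operator $V_U$. Moreover, $cov(u_i,u_j\mid\mathbf Z)$ equals $V_U$ if $i=j$ and $0$ otherwise.

**Assumption 2.** $\Pi$ is Hilbert–Schmidt.

**Assumption 3.** $V$ is trace-class and $\|\hat V-V\|_{HS}^2=O_p(1/n)$.

**Assumption 4.** $\Pi^*=V^{\beta/2}R$ for some $\beta>0$ and some Hilbert–Schmidt operator $R$.

Put $\sigma^2=tr\,V_U$. As in the proof given by BCF, $V_U$ is the covariance of $U$, so $\sigma^2=E\|U\|^2$. The law of total variance gives $E\|U\|^2=\sigma^2+E\|E(U\mid Z)\|^2$, and therefore $E(U\mid Z)=0$. BCF describe strict exogeneity as unnecessary, but it follows from Assumption 1 and their proof uses it. Section 5.1 considers errors that are only uncorrelated with $Z$.

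Assumption 3 holds if $E\|Z\|^4<\infty$, because $E\|\hat V-V\|_{HS}^2\le E\|Z\|^4/n$.

Let $(\varphi_j)$ be an orthonormal basis of eigenfunctions of $V$, with eigenvalues $\lambda_j$. Set

$$
b=\beta\wedge2,\qquad \delta=\|\hat V-V\|,\qquad h=\alpha+n^{-1/2},
$$

$$
\hat d=tr\,[Q(I-Q)],\qquad d=\sum_j\min\Big\{\frac{\lambda_j}\alpha,\ 1,\ \frac h{\lambda_j}\Big\}.
$$

Terms with $\lambda_j=0$ are zero. Assumption 3 gives $\alpha+\delta=O_p(h)$.

**Proposition 1.** *Let Assumptions 1–4 hold, and let $\alpha>0$ be any sequence.*

*(i) We have*

$$
MSE=\frac{\sigma^2\hat d}{n\alpha}+\|\Pi Q\|_{HS}^2,\qquad \hat d=O_p(d),\qquad\|\Pi Q\|_{HS}^2=O_p(h^b).
$$

*Hence $MSE=O_p\big(d/(n\alpha)+\alpha^b+n^{-b/2}\big)$.*

*(ii) In the worst single direction,*

$$
\sup_{\|\varphi\|\le1}E\big(\|(\hat\Pi_\alpha-\Pi)\varphi\|^2\mid\mathbf Z\big)=O_p\Big(\frac1{n\alpha}+\alpha^b+n^{-b/2}\Big).
$$

**Remark 3.1.** With $\gamma=\max(1-\beta,0)$, the rate (1) reads $r_n=1/(n\alpha^{1+\gamma})+\alpha^b$. This formula also covers $\beta=1$. For $\alpha\le1$,

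$$
h^b\le\alpha^b\Big(1+\frac1{\alpha\sqrt n}\Big)^2\le2\alpha^b+\frac{2\alpha^{b-2}}n\le2r_n.\tag{3}
$$

Thus the squared bias and the directional error in (ii) always satisfy the published bound. The MSE satisfies it if and only if $\sigma^2\hat d/(n\alpha)=O_p(r_n)$.

**Remark 3.2.** The faulty step in BCF is the inequality $tr[(\alpha I+\hat V)^{-1}\hat V(\alpha I+\hat V)^{-1}]\le C/\alpha$. This trace equals $\hat d/\alpha$. Each eigenvalue of the operator is at most $1/(4\alpha)$, but their sum need not be $O_p(1/\alpha)$.

**Remark 3.3.** If $V$ has finite rank, then $d\le\operatorname{rank}V$ and (1) holds for every $\alpha\to0$. In general $d\le tr\,V/\alpha$, so $MSE=O_p(1/(n\alpha^2)+\alpha^b)$ for $\alpha\le1$. Multiple eigenvalues are allowed throughout.

## 4. Validity of the published rate

Let $k(t)=\#\{j:t<\lambda_j\le2t\}$. The relevant condition is

$$
k(t)=O(t^{-\gamma})\quad\text{as }t\to0.\tag{4}
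$$

For $\beta\ge1$, it says that the number of eigenvalues in a dyadic interval is bounded.

**Proposition 2.** *Let Assumptions 1–4 hold, with $\sigma^2>0$.*

*(i) Suppose that (4) holds and $\alpha\to0$. If $\beta<1$, or if $\inf_n n\alpha^2>0$, then $MSE=O_p(r_n)$. In the remaining case, $MSE=O_p\big((1+\log(h/\alpha))\,r_n\big)$.*

*(ii) On the event $\delta\le\alpha/2$, we have $MSE\ge\sigma^2k(t)/(7n\alpha)$ for every $t\in[\alpha,2\alpha]$.*

*(iii) If (4) fails, there is $M>0$ such that the MSE is not $O_p(r_n)$ for $\alpha=Mn^{-1/(1+\gamma+b)}$.*

The sequence in (iii) balances the two terms of $r_n$ and satisfies $\inf n\alpha^2>0$. Condition (4) is therefore necessary as well as sufficient for (1) to hold over the range of sequences in the first claim of (i).

**Remark 4.1.** Suppose the ordered eigenvalues satisfy $\lambda_j=O(j^{-a})$ with $a>1$. Then $k(t)=O(t^{-1/a})$, and (8) below gives $d=O(\alpha^{-1/a})$. If $b+1/a\ge1$, the choice $\alpha=n^{-1/(b+1+1/a)}$ yields

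$$
MSE=O_p\big(n^{-b/(b+1+1/a)}\big).
$$

For $\beta\le2$, this is the minimax exponent found by Blanchard and Mücke (2018) for a scalar response.

**Example 1 (failure of the published rate).** Let $Z$ be standard Brownian motion in $L^2[0,1]$. Its covariance kernel $\min(s,t)$ is the first example of BCF. Let $U$ be independent of $Z$ with $0<\sigma^2<\infty$, and let $\Pi$ satisfy Assumption 4 with $\beta=2$. All four assumptions hold.

Here $\lambda_j=\pi^{-2}(j-1/2)^{-2}$, so $k(t)\asymp t^{-1/2}$. For $\alpha=n^{-1/3}$ we have $P(\delta\le\alpha/2)\to1$. By Proposition 2(ii), for some $c>0$ and with probability tending to one,

$$
MSE\ge c\,n^{-1}\alpha^{-3/2}=c\,n^{-1/2},\qquad\text{whereas}\qquad r_n=2n^{-2/3}.
$$

Proposition 1 and Remark 4.1 give the matching bound $O_p(n^{-1/2})$.

For an arbitrary $\beta>0$, take $\Pi=0$ and $Z$ Gaussian with $\lambda_j=j^{-a}$, where $\gamma<1/a<1$. Then $k(t)\asymp t^{-1/a}$, so (4) fails and Proposition 2(iii) applies.

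**Example 2 (the restriction on $\alpha$ is needed when $\beta\ge1$).** For $l\ge0$, let $B_l=\{j:2^l\le j<2^{l+1}\}$, $p_l=4^{-l-1}$ and $\varepsilon_l=4^{-2^{l+1}}$. Let $(e_j)$ be an orthonormal basis. For each $l$ and each $j\in B_l$, let $Z$ equal

- $\pm e_j$ with probability $4^{-j}$;
- $\pm(\varepsilon_l/p_l)^{1/2}e_j$ with probability $p_l$.

Signs are fair, and $Z=0$ with the remaining probability $1/6$. Take $\Pi=0$, $U$ as in Example 1, and $\alpha=\varepsilon_l$ for $16^l\le n<16^{l+1}$. The Appendix shows that (4) holds, but that $MSE/r_n\ge c\log(h/\alpha)\to\infty$ along $n=16^l$, with probability tending to one. The logarithm in Proposition 2(i) is therefore sharp.

## 5. Extensions

### 5.1. Case where U is only uncorrelated with Z

**Proposition 3.** *Let Assumptions 2–4 hold. Suppose that the data are i.i.d., $cov(U,Z)=0$, and $E(\|U\|^2\mid Z)\le\bar\sigma^2$ for a constant $\bar\sigma^2$. If $\inf_n n\alpha^2>0$, then $MSE=O_p(d/(n\alpha)+\alpha^b)$.*

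### 5.2. Case where Π is not identified

Let $P$ be the orthogonal projection onto $\mathcal N(V)^\perp$, and let $\Pi_\perp=\Pi P$.

**Proposition 4.** *Let Assumptions 1–3 hold, and let $\Pi_\perp$ satisfy Assumption 4. Then Proposition 1 holds with $\Pi_\perp$ in place of $\Pi$.*

Together with Remark 3.3, this proves Proposition 3 of BCF as stated. It also shows that the lack of identification does not slow the estimation of $\Pi_\perp$.

### 5.3. Case of an endogenous regressor

Let $W$ be a centered instrument with values in a separable Hilbert space. Put $K=C_{ZW}C_{WZ}$ and $\hat K=\hat C_{ZW}\hat C_{WZ}$. The estimator of BCF is $\tilde\Pi_\alpha=\hat C_{YW}\hat C_{WZ}(\alpha I+\hat K)^{-1}$.

**Proposition 5.** *Suppose that the data are i.i.d., $cov(U,W)=0$ and $E\|U\|^2\|W\|^2<\infty$. Suppose also that Assumptions 2–4 hold with $(K,\hat K)$ in place of $(V,\hat V)$. Then, for $\alpha\le1$,*

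$$
E\big(\|\tilde\Pi_\alpha-\Pi\|_{HS}^2\mid\mathbf Z,\mathbf W\big)=O_p\Big(\frac1{n\alpha}+h^b\Big)=O_p(r_n).
$$

The rate in Proposition 7 of BCF is thus correct under this moment condition. They do not list the condition, and use a formula for the conditional second moment of $\hat C_{WU}$ in its place.

## 6. Conclusion

Under Assumptions 1–4, one resolvent inequality bounds both the bias and the variance of the Tikhonov estimator. The published rate covers the bias, but it omits a dimension factor from the variance. Two questions are not settled here.

- Can the term $n^{-b/2}$ be reduced without strengthening Assumption 3?
- What is the sharp rate in the setting of Section 5.1 when $n\alpha^2\to0$?

## Appendix. Proofs

Since $V^{(\beta-b)/2}R$ is Hilbert–Schmidt, we may rename it $R$ and write $\Pi=R^*V^{b/2}$.

**Lemma 6.** *Let $V$ and $\hat V$ be compact, self-adjoint and nonnegative. Put $Q=\alpha(\alpha I+\hat V)^{-1}$ and $\delta=\|\hat V-V\|$. Then*

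$$
\|(\alpha I+V)Q\|\le\alpha+\delta,\qquad\|V^sQ\|\le(\alpha+\delta)^s\quad(0<s\le1).\tag{5}
$$

**Proof of Lemma 6.** The first bound follows from $(\alpha I+V)Q=\alpha I+(V-\hat V)Q$ and $\|Q\|\le1$. For the second, let $\|x\|\le1$ and $y=Qx$. Then $\|y\|\le1$ and $\|Vy\|\le\|(\alpha I+V)y\|\le\alpha+\delta$. By Hölder's inequality,

$$
\|V^sy\|^2=\sum_j\lambda_j^{2s}\langle y,\varphi_j\rangle^2\le\|Vy\|^{2s}\|y\|^{2-2s}\le(\alpha+\delta)^{2s}.\qquad\square
$$

**Proof of Proposition 1.** By (2),

$$
(\hat\Pi_\alpha-\Pi)\varphi=\frac1{n\alpha}\sum_i\langle z_i,Q\varphi\rangle u_i-\Pi Q\varphi .
$$

Given $\mathbf Z$, the $u_i$ are centered and uncorrelated, with $E(\|u_i\|^2\mid\mathbf Z)=\sigma^2$. Using $\hat VQ=\alpha(I-Q)$, we obtain

$$
E\big(\|(\hat\Pi_\alpha-\Pi)\varphi\|^2\mid\mathbf Z\big)=\frac{\sigma^2}{n\alpha}\langle Q(I-Q)\varphi,\varphi\rangle+\|\Pi Q\varphi\|^2.\tag{6}
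$$

Summing over $\varphi=\varphi_j$ gives the identity in (i).

*Bias.* By (5) with $s=b/2$,

$$
\|\Pi Q\|_{HS}^2\le\|R\|_{HS}^2\|V^{b/2}Q\|^2\le\|R\|_{HS}^2(\alpha+\delta)^b=O_p(h^b).\tag{7}
$$

Part (ii) follows from (6), (7) and $Q(I-Q)\le I$.

*Variance.* The operator $Q(I-Q)$ is bounded above by each of $\hat V/\alpha$, $I$ and $Q$. Also, by (5),

$$
(\alpha+\lambda_j)\langle Q\varphi_j,\varphi_j\rangle=\langle(\alpha I+V)Q\varphi_j,\varphi_j\rangle\le\alpha+\delta .
$$

Fix $M\ge1$. On the event $\Omega=\{\alpha+\delta\le Mh\}$, it follows that

$$
\langle Q(I-Q)\varphi_j,\varphi_j\rangle\le\min\Big\{\frac{\langle\hat V\varphi_j,\varphi_j\rangle}\alpha,\ 1,\ \frac{Mh}{\lambda_j}\Big\}.
$$

Since $E\langle\hat V\varphi_j,\varphi_j\rangle=\lambda_j$, taking expectations and summing over $j$ gives $E(\hat d\,\mathbf 1_\Omega)\le Md$. By Markov's inequality, $P(\hat d>M^2d)\le P(\Omega^c)+1/M$. Assumption 3 makes this arbitrarily small for large $M$, uniformly in large $n$. Hence $\hat d=O_p(d)$. $\square$

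**Proof of Proposition 2.** (i) Suppose that $k(t)=O(t^{-g})$ as $t\to0$, with $0\le g<1$. The function $k$ is bounded on each $[t_0,\infty)$ with $t_0>0$, and vanishes for large $t$. Hence $k(t)\le Ct^{-g}$ for all $t>0$. Grouping the eigenvalues into the intervals $(2^m\alpha,2^{m+1}\alpha]$, $m\in\mathbb Z$, gives

$$
d\le C\alpha^{-g}\Big(\sum_{m<0}2^{m(1-g)+1}+\sum_{m\ge0}2^{-mg}\min\{1,2^{-m}h/\alpha\}\Big).\tag{8}
$$

The first sum is finite. The second is at most $(1-2^{-g})^{-1}$ if $g>0$, and at most $3+\log_2(h/\alpha)$ if $g=0$. The ratio $h/\alpha$ is bounded when $\inf n\alpha^2>0$. Take $g=\gamma$ and apply Proposition 1 and (3).

(ii) List the positive eigenvalues of $V$ and of $\hat V$ in decreasing order, padded with zeros. Weyl's inequality for compact nonnegative operators states that $|\hat\lambda_j-\lambda_j|\le\|\hat V-V\|=\delta$ for all $j$. With $x_j=\hat\lambda_j/\alpha$, we have

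$$
\hat d=\sum_j\frac{x_j}{(1+x_j)^2}.
$$

If $\delta\le\alpha/2$ and $\alpha<\lambda_j\le4\alpha$, then $x_j\in[1/2,9/2]$, and the $j$th term is at least $1/7$. For $t\in[\alpha,2\alpha]$, at least $k(t)$ indices qualify. Conclude with $MSE\ge\sigma^2\hat d/(n\alpha)$.

(iii) Choose $M$ so that $P(\delta\le Mn^{-1/2}/2)\ge1/2$ for large $n$, and put $\alpha_n=Mn^{-1/(1+\gamma+b)}$. Since $1+\gamma+b\ge2$, we have $P(\delta\le\alpha_n/2)\ge1/2$. For this sequence, $r_n$ is a constant multiple of $1/(n\alpha_n^{1+\gamma})$.

Suppose that $MSE=O_p(r_n)$. For some $C$ and all large $n$, the event $\{MSE\le Cr_n\}$ has probability above $1/2$, so it meets $\{\delta\le\alpha_n/2\}$. Part (ii) then gives

$$
k(t)\le C'\alpha_n^{-\gamma}\le2C't^{-\gamma}\qquad\text{for }t\in[\alpha_n,2\alpha_n].
$$

Because $\alpha_n\le2\alpha_{n+1}$, these intervals cover all sufficiently small $t>0$. Hence (4) holds, which proves the contrapositive. $\square$

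**Details of Example 2.** We have $\|Z\|\le1$, so Assumptions 1–4 hold for every $\beta$. Both $V$ and $\hat V$ are diagonal in $(e_j)$. For $j\in B_l$, $\lambda_j=4^{-j}+\varepsilon_l\in[4^{-j},2\cdot4^{-j}]$. Thus $k(t)\le1$ and (4) holds.

Let $n=16^l$. The probability of observing some $\pm e_j$ with $j\in B_l$ is at most $2n4^{-2^l}\to0$. Let $N_j$ count the observations equal to $\pm(\varepsilon_l/p_l)^{1/2}e_j$. By Chebyshev's inequality,

$$
P\Big(\max_{j\in B_l}\Big|\frac{N_j}{np_l}-1\Big|>\frac12\Big)\le\frac{4\cdot2^l}{np_l}=16\cdot2^{-l}\to0.
$$

With probability tending to one, $\hat V$ therefore has at least $2^l$ eigenvalues in $[\alpha/2,3\alpha/2]$, and so $\hat d\ge(2/9)2^l$. For $\beta\ge1$ we have $r_n\le2/(n\alpha)$, which gives $MSE/r_n\ge\sigma^22^l/9$. Finally, $\log(h/\alpha)\asymp2^l$. $\square$

**Proof of Proposition 3.** Put $S=\hat C_{UZ}(\alpha I+V)^{-1}$. By (5),

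$$
\|\alpha^{-1}\hat C_{UZ}Q\|_{HS}=\|\alpha^{-1}S(\alpha I+V)Q\|_{HS}\le(1+\delta/\alpha)\|S\|_{HS}.
$$

The operator $S$ is an average of i.i.d. centered Hilbert–Schmidt operators. Hence

$$
E\|S\|_{HS}^2=\frac1nE\|U\|^2\|(\alpha I+V)^{-1}Z\|^2\le\frac{\bar\sigma^2}n\sum_j\frac{\lambda_j}{(\alpha+\lambda_j)^2}\le\frac{\bar\sigma^2d}{n\alpha}.
$$

By (2),

$$
MSE\le2(1+\delta/\alpha)^2E(\|S\|_{HS}^2\mid\mathbf Z)+2\|\Pi Q\|_{HS}^2 .
$$

Here $\delta/\alpha=O_p(1)$ and $h=O(\alpha)$. Markov's inequality and (7) complete the proof. $\square$

**Proof of Proposition 4.** We have $E\|(I-P)Z\|^2=tr[(I-P)V]=0$. Thus $Z=PZ$ and $Y=\Pi_\perp Z+U$ almost surely. Apply Proposition 1 to this model. $\square$

**Proof of Proposition 5.** Let $Q=\alpha(\alpha I+\hat K)^{-1}$. Since $\hat C_{YW}=\Pi\hat C_{ZW}+\hat C_{UW}$,

$$
\tilde\Pi_\alpha-\Pi=\hat C_{UW}\hat C_{WZ}(\alpha I+\hat K)^{-1}-\Pi Q .
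$$

Moreover, $\|\hat C_{WZ}(\alpha I+\hat K)^{-1}\|^2=\|\hat K(\alpha I+\hat K)^{-2}\|\le1/(4\alpha)$. The conditional MSE is therefore at most

$$
\frac1{2\alpha}E\big(\|\hat C_{UW}\|_{HS}^2\mid\mathbf Z,\mathbf W\big)+2\|\Pi Q\|_{HS}^2.
$$

The first term is $O_p(1/(n\alpha))$, because $E\|\hat C_{UW}\|_{HS}^2=E\|U\|^2\|W\|^2/n$. The second is $O_p(h^b)$, by (7) applied to $(K,\hat K)$. Inequality (3) gives the comparison with $r_n$. $\square$
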